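# Learning the Forward-KL Target On-Policy: The Price of Rare Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-teacher distillation, supervised fine-tuning (SFT) learns the arithmetic mixture of the teachers, whereas on-policy distillation (OPD) is associated with their geometric mean. We determine the cost of learning the arithmetic mixture from on-policy feedback. Consider $I\ge3$ teachers, a policy class of log-cardinality $d$ that contains their mixture, and $T\ge Id$ student rollouts. For binary responses of length $H$ with $\log T\ll H\le d$, the minimax squared Hellinger error is $\Theta((Id/T)^{2/3})$, even with full teacher logits. SFT achieves $O(d/T)$, as does OPD from a single teacher. The minimax forward Kullback–Leibler (KL) regret is $\Theta(H^{3/4}\sqrt{IdT}+H(Id)^{2/3}T^{1/3})$, against at most $d$ for SFT. The gap is caused by teachers that are rare at a context. The optimal algorithm converts student rollouts into exact samples of stopped teacher responses, and scores the unfinished ones by where each candidate disagrees with the student.

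## 1 Introduction

On-policy distillation trains a student on its own responses, which a teacher scores token by token (Agarwal et al., 2024). It is now used to merge several specialized teachers into one model (Ma et al., 2026). Di et al. (2026) model this as a sequential problem in which each round is supervised by a randomly drawn teacher. They show that teacher-generated data can be used to learn the forward-KL target, an arithmetic mixture of the teachers, with logarithmic regret. They prove the same for on-policy feedback and the reverse-KL target, a geometric mean. They then trace two weaknesses of OPD to the geometric mean: one teacher can veto a correct response, and long horizons can favor incorrect prefixes.

The arithmetic mixture has neither weakness, so one might keep on-policy feedback and change the target. Reversing the token-level KL loss does not achieve this. Take two equally weighted teachers, one that always emits $0$ and one that always emits $1$. Their mixture is uniform on two strings. Their average forward KL at any student prefix is minimized by a fair coin, which yields a policy at divergence $(H-1)\log2$ from the mixture.

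This leads to the question: *Can on-policy feedback learn the target of SFT, and at what statistical cost?*

We answer it with matching upper and lower bounds. Our contributions are as follows.

- We give an on-policy algorithm for the forward-KL target. With full logits, it needs only that the mixture lie in a finite class. It requires no coverage condition, eluder dimension or model of the individual teachers (Theorem 4.3).
- We prove that its regret, its final error and the trade-off between them are optimal up to constants for long binary responses and $I\ge3$ (Theorem 5.2 and Corollary 5.3). On-policy logits are therefore polynomially less informative than plain teacher samples for this target.
- We identify the cause. The regret is logarithmic in $T$ when the nonzero teacher weights are bounded below (Proposition 5.1). Bounding the teachers' log-probabilities does not remove the gap (Proposition 5.4).

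The table summarizes the regime of the abstract.

| Feedback | Final squared Hellinger error | Final forward KL | Forward-KL regret |
|---|---|---|---|
| Teacher samples (classical) | $O(d/T)$ | $O(d/T)$ | $O(d)$ |
| On-policy, nonzero weights $\ge w$ | $O(d/(wT))$ | $O(Hd/(wT))$ | $O(Hd/w)$ |
| On-policy, arbitrary weights | $\Theta((Id/T)^{2/3})$ | $\Theta(H(Id/T)^{2/3})$ | $\Theta(H^{3/4}\sqrt{IdT}+H(Id)^{2/3}T^{1/3})$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, and $u\preceq y$ when $u$ is a prefix of $y$. For a measure $\pi$ on responses, $\pi(u)=\sum_{y\succeq u}\pi(y)$. Logarithms are natural and $0/0=0$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 2 Related Work

**Understanding on-policy distillation.** For one realizable teacher, behavior cloning has squared Hellinger error $O(d/T)$ at every horizon (Foster et al., 2024). On-policy learning attains the same rate, both with full logits (Liu et al., 2026) and with sampled teacher actions (Lee et al., 2026). Interaction can be strictly better under noise (Sriraman et al., 2026) or without policy realizability (Viano et al., 2026; Zhang et al., 2026). In the other direction, Liu et al. (2026) show that observing only the sampled token's probability can cost a factor depending on the vocabulary, which full logits remove. Our separation changes the exponent of $T$ and persists with full logits.

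**Multiple teachers.** We use the model, regret and realizability assumption of Di et al. (2026), who prove upper bounds for each protocol with its usual target. Nguyen and Daumé III (2020) study interactive imitation of several stochastic teachers, and Xie et al. (2026) find experimentally that tuned off-policy training can match multi-teacher OPD. We know of no earlier minimax analysis of on-policy learning of the sequence-level mixture.

**Relevant techniques.** Our filter combines rejection sampling with a stopped likelihood ratio, in the spirit of truncated importance sampling (Ionides, 2008). Its full-logit version adapts block verification for speculative decoding (Leviathan et al., 2023; Sun et al., 2025). Unlike in speculative distillation (Xu et al., 2025), the teacher never intervenes in a rollout. Our weight updates have the form of Soft-Bayes (Orseau et al., 2017). Trade-offs between regret and final error are familiar from bandits (Bubeck et al., 2011). The new ingredients are the score for unfinished responses and the multiscale decoys in the lower bound.

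## 3 Preliminaries

Let $\mathcal X$ be a finite context space and let responses be strings of $H$ tokens from an alphabet of size $A\ge2$. Teacher $i\in[I]$ has an unknown context distribution $\rho_i$ and an unknown autoregressive policy $p_i$. Put $\bar\rho=\frac1I\sum_i\rho_i$, which we take to be positive. The forward-KL target is

$$\pi^*(y|x)=\sum_i w_i(x)\,p_i(y|x),\qquad w_i(x)=\frac{\rho_i(x)}{\sum_k\rho_k(x)}.$$

**Assumption 3.1.** The student knows a class $\Pi=\{\pi_\theta\}_{\theta\in[N]}$, $N\ge2$, with $\pi^*=\pi_{\theta^*}$ for some $\theta^*$. We write $d=\log N$.

In round $t$, the student chooses a policy $\hat\pi_t$, not necessarily in $\Pi$. A latent index $i_t$ is drawn uniformly, followed by $x_t\sim\rho_{i_t}$ and $y_t\sim\hat\pi_t(\cdot|x_t)$. Given $x_t=x$, the teacher is $i$ with probability $w_i(x)$. We take one rollout per round; the upper bounds extend to batches by keeping one rollout from each. There are two forms of feedback.

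- (Full feedback) The student observes $p_{i_t}(\cdot|x_t,y_{t,<h})$ for all $h\in[H]$.
- (Token feedback) The student observes only the teacher's probabilities of the tokens in $y_t$.

Token feedback is the on-policy protocol of Di et al. (2026). The two forms coincide for $A=2$. When using token feedback with larger alphabets, we adopt their boundedness assumption.

**Assumption 3.2.** For a known full-support policy $\pi_{\rm ref}$ and a known $B$, we have $|\log[p_i(a|x,u)/\pi_{\rm ref}(a|x,u)]|\le B$ for all $i,x,u,a$.

**Regret.** After $T$ rounds the student outputs a policy $\hat\pi_{T+1}$. Define

$$\operatorname{Risk}(\pi)=\mathbb E_{x\sim\bar\rho}\operatorname{KL}\big(\pi^*(\cdot|x)\,\|\,\pi(\cdot|x)\big),\qquad \operatorname{Regret}(T)=\sum_{t=1}^T\operatorname{Risk}(\hat\pi_t),$$

and $\operatorname{Hel}(\pi)=\mathbb E_{x\sim\bar\rho}\sum_y\big(\sqrt{\pi^*(y|x)}-\sqrt{\pi(y|x)}\big)^2$.

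Let $L=\min\{H\log A,d\}$ and $\Lambda=L+\log(8T)$. Fix a policy $\pi_{\rm base}$ with $\pi_\theta\le e^L\pi_{\rm base}$ for all $\theta$. Either the uniform policy or the average of $\Pi$ has this property.

**Remark 3.3.** With teacher-generated responses, the Bayes mixture over $\Pi$ has expected regret at most $d$. Indeed, its risk in each round is the expected increase in the log-posterior of $\theta^*$. Averaging its iterates gives expected risk at most $d/T$ (Yang and Barron, 1999). This is the benchmark for what follows.

## 4 On-policy Distillation & Forward KL

The importance weight $p_{i_t}(y_t|x_t)/\hat\pi_t(y_t|x_t)$ corrects for the source of the rollout, but it can be exponentially large in $H$. We stop each response when this ratio becomes large, and then correct for the stopping. Throughout, $\kappa=1$ under full feedback, and $\kappa=e^{2B}(1+\log(3T))$ under token feedback with Assumption 3.2.

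### 4.1 Algorithm Design

The algorithm keeps weights $q_t$ on $[N]$. All the objects below are defined separately at each context, which we suppress. The current mixture and the disagreement of candidate $\theta$ with it are

$$\bar\pi_t=\sum_\theta q_t(\theta)\pi_\theta,\qquad \delta_{t,\theta}(y)=\frac{(\pi_\theta(y)-\bar\pi_t(y))^2}{\pi_\theta(y)+\bar\pi_t(y)},\qquad \Delta_{t,\theta}=\sum_y\delta_{t,\theta}(y).$$

The triangular discrimination $\Delta_{t,\theta}$ lies between one and two times the squared Hellinger distance. We normalize the disagreement into a distribution:

$$\nu_{t,\theta}=\frac{\delta_{t,\theta}+\bar\pi_t/T}{\Delta_{t,\theta}+1/T},\qquad \nu_t=\sum_\theta q_t(\theta)\nu_{t,\theta}.$$

Thus $\nu_{t,\theta}$ describes where the student is wrong if $\theta$ is right. For an exploration rate $\gamma\in(0,1/4]$, the student plays

$$\hat\pi_t=(1-2\gamma)\bar\pi_t+\gamma\tilde\nu_t+\gamma\pi_{\rm base}.\tag{1}$$

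Under full feedback, $\tilde\nu_t=\nu_t$. Under token feedback, we first discard the candidates that violate the bound in Assumption 3.2. This keeps $\pi^*$, whose token conditionals are averages of teacher conditionals. We then take $\tilde\nu_t(y)\propto\bar\pi_t(y)\max_{u\preceq y}\nu_t(u)/\bar\pi_t(u)$.

Fix a threshold $M\ge1$. Call a prefix $u$ *heavy* for teacher $i$ if

$$p_i(u)>M\,b_t(u),\qquad b_t=\bar\pi_t+\gamma\nu_t.$$

If a response has a heavy prefix, its shortest one is a *cut leaf*. A response with no heavy prefix is a *complete leaf*. Each response extends exactly one leaf, so $p_i$ is a probability distribution on the leaves.

**Lemma 4.1.** There is a randomized filter, using only the rollout and its feedback, with the following property. Given the past, $x_t$ and $i_t=i$, it returns each leaf $v$, with its type, with probability exactly $p_i(v)/(2\kappa M)$. Otherwise it returns nothing.

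Whether a response is cut depends on the teacher, so the leaves are not ordinary censored samples of $\pi^*$. We treat the two types differently:

$$q_{t+1}(\theta)=q_t(\theta)\cdot\begin{cases}\dfrac{1+\pi_\theta(v)/\bar\pi_t(v)}{2},& v\text{ complete},\\[3mm] \dfrac{1+\lambda\,\nu_{t,\theta}(v)/\nu_t(v)}{1+\lambda},& v\text{ cut}.\end{cases}\tag{2}$$

Both updates preserve total mass. A complete leaf rewards the candidates that predicted it. A cut leaf rewards the candidates whose disagreement with the student lies beyond the cut.

**Algorithm 1: Stopped-Prefix Forward KL**

1. **Input:** $\Pi$, $T$, and parameters $\gamma,M,\lambda$. Let $q_1$ be uniform.
2. **For** $t=1,\dots,T$:
   - Receive $x_t$, sample $y_t$ from (1), and observe the teacher feedback.
   - Run the filter of Lemma 4.1.
   - If it returns a leaf, apply (2) at context $x_t$. Otherwise set $q_{t+1}=q_t$.
3. **Output** $\hat\pi_{T+1}=(1-\frac1{4T})\frac1T\sum_{t=1}^T\bar\pi_t+\frac1{4T}\pi_{\rm base}$.

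The next lemma is the main step of the analysis.

**Lemma 4.2.** Let $\lambda=4I/(\gamma M)\le1/24$. Fix a round and a context $x$. Draw $i$ with probability $w_i(x)$, draw a leaf from $p_i$, and apply (2). Then

$$\mathbb E\log\frac{q_{t+1}(\theta^*)}{q_t(\theta^*)}\ \ge\ \frac{\Delta_{t,\theta^*}}4-\frac{12I^2}{\gamma M^2}-\frac1{8T}.$$

A fraction of order $I/M$ of the leaves can be cut even when the student is exact. The bias in Lemma 4.2 is of the order of the *square* of this fraction. Balancing it against the estimation error $Md/T$ produces the exponent $2/3$.

### 4.2 Theoretical Guarantees

**Theorem 4.3.** Suppose Assumption 3.1 holds and $\varepsilon:=\kappa Id/T\le1$. For $\gamma\in[\sqrt\varepsilon/4,1/4]$, run Algorithm 1 with $M=250I(\gamma\varepsilon)^{-1/3}$ and $\lambda=4I/(\gamma M)$. Then

$$\mathbb E\operatorname{Hel}(\hat\pi_{T+1})\lesssim\frac{\varepsilon^{2/3}}{\gamma^{1/3}},\qquad \mathbb E\operatorname{Risk}(\hat\pi_{T+1})\lesssim\frac{\Lambda\varepsilon^{2/3}}{\gamma^{1/3}},\qquad \frac{\mathbb E\operatorname{Regret}(T)}T\lesssim\gamma+\frac{\Lambda\varepsilon^{2/3}}{\gamma^{1/3}}.$$

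In particular, $\gamma=\frac14\min\{1,\Lambda^{3/4}\sqrt\varepsilon\}$ gives

$$\mathbb E\operatorname{Regret}(T)\lesssim\Lambda^{3/4}\sqrt{\kappa IdT}+\Lambda(\kappa Id)^{2/3}T^{1/3}.$$

Under full feedback, $\gamma=1/4$ gives squared Hellinger error $O((Id/T)^{2/3})$, independently of the horizon, the alphabet and the number of contexts. The proof is in Appendix A.

## 5 Comparison of Distinct Feedback Protocols

We now examine when the rates of Theorem 4.3 can be brought closer to those of Remark 3.3.

### 5.1 Balanced Teachers

If no teacher is rare, a prefix that is heavy for one teacher is also underweighted relative to the target. An ordinary Bayes update then suffices.

**Proposition 5.1.** Suppose Assumption 3.1 holds and $w_i(x)\in\{0\}\cup[w,1]$ for all $i,x$. Run Algorithm 1 with $\gamma=1/(4T)$ and $M=e^2/w$, replacing (2) by $q_{t+1}(\theta)=q_t(\theta)\pi_\theta(v)/\bar\pi_t(v)$. Then

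$$\mathbb E\operatorname{Hel}(\hat\pi_{T+1})\lesssim\frac{\kappa d}{wT},\qquad \mathbb E\operatorname{Risk}(\hat\pi_{T+1})\lesssim\frac{\kappa\Lambda d}{wT},\qquad \mathbb E\operatorname{Regret}(T)\lesssim\frac{\kappa\Lambda d}{w}.$$

### 5.2 Rare Teachers

Small weights arise whenever a teacher's context distribution has a thin tail in another teacher's domain. In this case Theorem 4.3 cannot be improved.

**Theorem 5.2.** There is a universal constant $C_0$ such that the following holds. Let $A=2$, $I\ge3$, $\varepsilon=Id/T\le1$ and $L\ge C_0\log T$. For every $\gamma\in[\sqrt\varepsilon/4,1/4]$, there are a context space, a class of $N$ policies, and a distribution over teacher families satisfying Assumption 3.1, for which every full-feedback algorithm with $\mathbb E\operatorname{Regret}(T)\le\gamma T$ has

$$\mathbb E\operatorname{Hel}(\hat\pi_t)\gtrsim\frac{\varepsilon^{2/3}}{\gamma^{1/3}},\qquad \mathbb E\operatorname{Risk}(\hat\pi_t)\gtrsim\frac{L\varepsilon^{2/3}}{\gamma^{1/3}}\qquad\text{for all }t\le T+1.$$

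For $\gamma=1/4$, the condition on the regret is not needed. The result holds even if $i_t$ is revealed with the feedback.

The proof is in Appendix B. Informally, for three teachers and constant $\gamma$, it works as follows. A *signal* teacher of weight about $\sigma$ follows a long string determined by $\theta^*$. One sample from it would reveal the whole string, but a student rollout reveals $k$ of its tokens only with probability about $2^{-k}$.

A *decoy* teacher of weight about $2^{-K}$ follows an irrelevant string of random length $K$. A background teacher avoids that string, so the decoy leaves no trace in the mixture. At depth $k$, the decoy limits the information per round to roughly $\sigma^22^k$, and the chance of reaching that depth limits it to roughly $\sigma2^{-k}$. The smaller of the two never exceeds $\sigma^{3/2}$.

**Corollary 5.3.** Let $A=2$, $I\ge3$, $T\ge Id$ and $L\ge C_0\log T$. In the worst case over context spaces, classes of size $N$ and teachers satisfying Assumption 3.1, the optimal expected values of $\operatorname{Hel}(\hat\pi_{T+1})$, $\operatorname{Risk}(\hat\pi_{T+1})$ and $\operatorname{Regret}(T)$ are, up to universal constants,

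$$\Big(\frac{Id}T\Big)^{2/3},\qquad L\Big(\frac{Id}T\Big)^{2/3},\qquad L^{3/4}\sqrt{IdT}+L(Id)^{2/3}T^{1/3}.$$

For $T\gg L^{3/2}Id$, Theorem 5.2 also shows that no algorithm attains the optimal regret and the optimal final error together. Off-policy, the Bayes mixture attains both bounds of Remark 3.3.

### 5.3 Bounded Log-Ratios

The teachers in Theorem 5.2 assign probability zero to some tokens. Over long horizons, teachers whose token probabilities all lie in $[1/4,3/4]$ can imitate them.

**Proposition 5.4.** Let $A=2$, $I\ge3$, $T\ge Id$ and $L':=\min\{H/\log T,d\}\ge C_1\log T$, for a universal constant $C_1$. Then the lower bounds of Corollary 5.3 hold with $L'$ in place of $L$ for teachers satisfying Assumption 3.2 with uniform $\pi_{\rm ref}$ and $B=\log2$.

The proofs of Propositions 5.1 and 5.4 and of Corollary 5.3 are in Appendix D.

## 6 Conclusion

On-policy feedback can learn the arithmetic mixture of several teachers with no exponential dependence on the horizon. When some teachers are rare, it does so at a polynomially slower rate than SFT. The usual pairing of the forward-KL target with teacher-generated data thus has a statistical justification that is absent for one teacher with full logits.

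Our results are information-theoretic: Algorithm 1 sums over the class and the response space. The lower bound uses a very large context space and the fact that only the mixture is assumed realizable. We have not determined the sharp rates for exactly two teachers, or the optimal dependence on $B$ and the batch size.

## A Proof of Theorem 4.3

Fix a round and a context. Write $p=\pi^*$, $\bar\pi=\bar\pi_t$, $\delta=\delta_{t,\theta^*}$ and $\Delta=\Delta_{t,\theta^*}$. We will use the pointwise fact

$$p>3\bar\pi\quad\Longrightarrow\quad\delta\ge\frac{(2p/3)^2}{4p/3}=\frac p3.\tag{3}$$

**Lemma A.1.** If a policy satisfies $\pi\ge(1-2\gamma')\bar\pi+\gamma'\pi_{\rm base}$ with $\gamma'\in[\frac1{8T},\frac14]$, then $\operatorname{KL}(p\|\pi)\le4\gamma'+4\Lambda\Delta$.

Lemmas 4.1, 4.2 and A.1 are proved in Appendix C.

*Proof of Theorem 4.3.* Since $\varepsilon/\gamma^2\le16$, we have $\lambda=\frac4{250}(\varepsilon/\gamma^2)^{1/3}\le\frac1{24}$. Let $D_t$ be the expectation of $\Delta_{t,\theta^*}$ over the history and $x\sim\bar\rho$. Lemmas 4.1 and 4.2 give

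$$\mathbb E\log\frac{q_{t+1}(\theta^*)}{q_t(\theta^*)}\ge\frac1{2\kappa M}\Big(\frac{D_t}4-\frac{12I^2}{\gamma M^2}-\frac1{8T}\Big).$$

The left side sums over $t$ to at most $d$. Hence

$$\frac1T\sum_{t=1}^TD_t\le\frac{8\kappa Md}T+\frac{48I^2}{\gamma M^2}+\frac1{2T}\le2002\,\frac{\varepsilon^{2/3}}{\gamma^{1/3}}.$$

Apply Lemma A.1 with $\gamma'=\gamma$ to (1). For the output, use convexity of both divergences and Lemma A.1 with $\gamma'=1/(4T)$. This yields

$$\begin{aligned}\mathbb E\operatorname{Regret}(T)&\le4\gamma T+4\Lambda\sum_tD_t,\\ \mathbb E\operatorname{Risk}(\hat\pi_{T+1})&\le\frac1T+\frac{4\Lambda}T\sum_tD_t,\\ \mathbb E\operatorname{Hel}(\hat\pi_{T+1})&\le\frac1{2T}+\frac1T\sum_tD_t.\end{aligned}\tag{4}$$

The three bounds follow. For the last claim, put $\zeta=\Lambda^{3/4}\sqrt\varepsilon$. With $\gamma=\frac14\min\{1,\zeta\}$, the regret per round is $O(\gamma+\zeta^{4/3}\gamma^{-1/3})=O(\zeta+\zeta^{4/3})$. ∎

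## B Proof of Theorem 5.2

We have $T\ge Id\ge2$ and $d\ge L\ge C_0\log T$. We use repeatedly that $C_0$ is large.

**Parameters.** Let $n$ be the largest power of two with $2n<I$, so that $n\ge I/4$. A *block* is a binary string $r$ of length $\log_2n$. Put $\ell=\lfloor L/2\rfloor$ and $H_0=1+\log_2n+\ell$. Then $H_0\le L\le H$.

Let $j$ be the least integer with $8^{-j}\le2^{-15}\varepsilon/\gamma^2$, and set $\sigma=4^{-j}$. Then

$$\gamma^2\sigma^{3/2}\le2^{-15}\varepsilon,\qquad \gamma\sigma\ge2^{-12}\varepsilon^{2/3}\gamma^{-1/3}\ge2^{-12}/T,\tag{5}$$

and $1\le j\le\ell$.

For a string $v$, let $U_v$ be the policy that emits the next token of $v$ at each proper prefix of $v$ and is uniform at every other prefix. Its law is uniform on the responses extending $v$.

**The class.** A context is a triple $x=(c,z,\phi)$. Here $c=(c_\theta)_{\theta\in[N]}$ is a table of strings $c_\theta\in\{0,1\}^\ell$, the *tag* $z$ lies in $[(T+1)^2]$, and $\phi\in\mathbb Z_I$. The space $\mathcal X$ contains all such triples. Define

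$$\pi_\theta(\cdot|x)=(1-\gamma-\gamma\sigma)U_0+\gamma U_1+\frac{\gamma\sigma}n\sum_rU_{(1,r,c_\theta)}.$$

**The teachers.** Draw $\theta^*$ uniformly from $[N]$. Independently for each tag $z$, draw a uniform shift $\xi_z\in\mathbb Z_I$, a length $K_z\in[\ell]$ with law $\alpha_k\propto2^{-|k-j|/2}$, and a uniform string $v_z\in\{0,1\}^{K_z}$. Since $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$,

$$\alpha_k\ge2^{-|k-j|/2}/6.$$

At context $x$ there are $I$ roles.

- Each block $r$ has a *signal* role with policy $U_{(1,r,c_{\theta^*})}$ and weight $\gamma\sigma/n$.
- Each block $r$ has a *decoy* role with policy $U_{(1,r,v_z)}$ and weight $\gamma2^{-K_z}/n$.
- The other $I-2n$ *background* roles share equally the measure
$$(1-\gamma-\gamma\sigma)U_0+\gamma U_1-\frac{\gamma2^{-K_z}}n\sum_rU_{(1,r,v_z)}.$$
Their policy is its normalization, with uniform conditionals at null prefixes.

The last measure is nonnegative, because the subtracted term is the restriction of $\gamma U_1$ to $n$ disjoint subtrees. The weighted sum of all the role policies is $\pi_{\theta^*}(\cdot|x)$.

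Number the roles by $\mathbb Z_I$ and let $\omega_z$ be their weight vector. Teacher $i$ plays role $i+\phi+\xi_z$ at $x$, and

$$\rho_i(x)=I\,\omega_z(i+\phi+\xi_z)/|\mathcal X|.$$

Summing over $\phi$ shows that $\rho_i$ is a distribution under which $(c,z)$ is uniform. Summing over $i$ shows that $\bar\rho$ is uniform and $w_i(x)=\omega_z(i+\phi+\xi_z)$. Thus $\pi^*=\pi_{\theta^*}$.

**Reduction to fresh tags.** Add a round $T+1$ in which the output policy is rolled out. The expected risk of $\hat\pi_t$ is its expected divergence at $x_t$. The $T+1$ tags are independent of the teacher family and are distinct with probability at least $1/2$. From now on, $\mathbb P$ and $\mathbb E$ are conditioned on this event. Since divergences are nonnegative, unconditional expected losses are at least half the conditional ones.

In each round, the table $c_t$ is now uniform and independent of the past, and $(\xi,K,v)$ is freshly drawn. Because $\xi$ is uniform, $(i_t,\phi_t)$ is uniform and independent of the table, the role, $K$ and $v$. It therefore carries no information.

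We give the student the following observation $o_t$, which together with $y_t$ determines the full feedback.

- For a background role, $o_t=(\mathrm{bg},v)$.
- For a signal or decoy role of block $r$, if $y_t$ does not start with $(1,r)$, then $o_t=(\mathrm{out},r)$.
- Otherwise write $y_t=(1,r,y')$, and let $s$ be the role's string, either $c_{t,\theta^*}$ or $v$. If $y'$ first differs from $s$ at position $k$, then $o_t=(\mathrm{exit},k)$. If $s\preceq y'$, then $o_t=(\mathrm{end},|s|)$.

Given $\theta^*$, the past, $x_t$, $i_t$ and $y_t=y$, the law of $o_t$ depends only on $y$ and $s=c_{t,\theta^*}$. Denote it by $P_s(\cdot|y)$, and put $P_\circ=2^{-\ell}\sum_sP_s$.

**Lemma B.1.** The function $f(s,y)=\operatorname{KL}(P_s(\cdot|y)\|P_\circ(\cdot|y))$ satisfies $f\le L$ and

$$2^{-\ell}\sum_sf(s,y)\le\frac{208\,\gamma\sigma^{3/2}}I\,\mathbf 1\{y\text{ starts with }1\}.$$

Define $Z_0(\theta)=1$ and

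$$Z_t(\theta)=\prod_{t'\le t}\frac{P_{c_{t',\theta}}(o_{t'}|y_{t'})}{P_\circ(o_{t'}|y_{t'})},\qquad \mathcal E_t(\theta)=\Big\{\max_{t'<t}Z_{t'}(\theta)\le\sqrt N\Big\}.$$

Write $\mathcal E_t=\mathcal E_t(\theta^*)$. The student sees the table before generating its response. The next lemma shows that this helps little while $\mathcal E_t$ holds.

**Lemma B.2.** Let $f(s,y)\in[0,F]$ depend on $y$ only through its first $H_0$ tokens, and let $\bar f(y)=2^{-\ell}\sum_sf(s,y)$. For $t\le T+1$,

$$\mathbb E\big[\mathbf 1_{\mathcal E_t}f(c_{t,\theta^*},y_t)\big]\le2\,\mathbb E\bar f(y_t)+FL/\sqrt N.$$

Both lemmas are proved in Appendix C. We also use the log-sum inequality: for distributions $p,\pi$ and any set $S$,

$$\operatorname{KL}(p\|\pi)\ge p(S)\log\frac{p(S)}{\pi(S)}-p(S)+\pi(S)\ge\frac{\pi(S)}2-p(S)\log2.\tag{6}$$

**Low regret limits exploration.** Let $n_1$ be the expected number of rounds $t\le T$ in which $y_t$ starts with $1$. The target gives these responses mass at most $2\gamma$. By (6), the conditional expected regret is at least $n_1/2-2\gamma T$. By hypothesis it is at most $2\gamma T$. Hence $n_1\le8\gamma T$. For $\gamma=1/4$, this inequality holds trivially.

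**Little evidence accumulates.** Let $\tau$ be the first $t\le T$ with $Z_t(\theta^*)>\sqrt N$, or $T$ if there is none. With $f$ as in Lemma B.1, the two lemmas and (5) give

$$\mathbb E\log Z_\tau(\theta^*)=\sum_{t\le T}\mathbb E\big[\mathbf 1_{\mathcal E_t}f(c_{t,\theta^*},y_t)\big]\le\frac{416\,\gamma\sigma^{3/2}n_1}I+\frac{TL^2}{\sqrt N}\le\frac d8+1.$$

The process $1/Z_t(\theta^*)$ is a supermartingale, so the negative part of $\log Z_\tau(\theta^*)$ has expectation at most $1$. Therefore $\frac d2\,\mathbb P(\mathcal E_{T+1}^c)\le\frac d8+2$. It follows that $\mathbb P(\mathcal E_t)\ge1/2$ for all $t\le T+1$.

**The student misses the signal.** Let $S_t$ be the set of responses extending $(1,r,c_{t,\theta^*})$ for some $r$. Applying Lemma B.2 to the indicator of this set gives

$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\hat\pi_t(S_t|x_t)\big]\le2^{1-\ell}+Le^{-L/2}\le\tfrac14e^{-L/4}.$$

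By Markov's inequality, $\hat\pi_t(S_t|x_t)\le e^{-L/4}$ with probability at least $1/4$. On the other hand, (5) gives $\pi^*(S_t|x_t)\ge\gamma\sigma\ge e^{1-L/8}$.

On this event, the KL divergence at $x_t$ is at least $\gamma\sigma L/8$ by (6). The squared Hellinger distance is at least $\big(\sqrt{\pi^*(S_t|x_t)}-\sqrt{\hat\pi_t(S_t|x_t)}\big)^2\ge\gamma\sigma/4$. Removing the conditioning and using (5) proves the theorem. ∎

## C Proof of Lemmas Used in Appendices A and B

### C.1 Proof of Lemma 4.1

We drop the index $t$. Call a prefix *open* if it is a proper prefix of a leaf. The empty prefix is open, no open prefix is heavy, and each child of an open prefix is open or a leaf.

**Full feedback.** Here $\hat\pi\ge b/2$, so every open $u$ satisfies $p_i(u)\le2M\hat\pi(u)$. Define

$$r(u)=\frac{p_i(u)}{2M\hat\pi(u)}\le1,\qquad s(u)=\sum_{a:\,(u,a)\text{ is a leaf}}p_i(a|u).$$

The feedback determines both quantities along the rollout. The filter visits the open prefixes of the rollout from longest to shortest. At $u$, it halts with probability

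$$\frac{r(u)s(u)}{1-r(u)+r(u)s(u)}.$$

If it halts, it returns $(u,a)$, with $a$ drawn from $p_i(\cdot|u)$ conditioned on $(u,a)$ being a leaf.

Let $u$ be open with $\hat\pi(u)>0$, and condition on the rollout extending $u$. We claim that each leaf $v\succeq u$ is returned with probability $p_i(v)/(2M\hat\pi(u))$. We use backward induction on the length of $u$.

A leaf below an open child $(u,a)$ is returned with probability $\hat\pi(a|u)\,p_i(v)/(2M\hat\pi(u,a))$, as claimed. If $\hat\pi(u,a)=0$, then $p_i(u,a)=0$ and the claim is trivial. These probabilities sum to $r(u)(1-s(u))$. The filter therefore reaches $u$ with probability $1-r(u)+r(u)s(u)$, and returns each leaf child $(u,a)$ with probability $r(u)p_i(a|u)$. This proves the claim, and the empty prefix gives the lemma.

**Token feedback.** The token conditionals of $\bar\pi$ are averages of candidate conditionals, so $p_i(a|u)\le e^{2B}\bar\pi(a|u)$. Since $\delta_\theta\le\pi_\theta+\bar\pi$, we also have $\nu\le3T\bar\pi$.

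Under $y\sim\bar\pi$, the ratios $\nu(y_{\le h})/\bar\pi(y_{\le h})$ form a nonnegative martingale starting at $1$. By Ville's inequality, the normalizing constant $C$ of $\tilde\nu$ satisfies

$$1\le C\le1+\int_1^{3T}\frac{ds}s=1+\log(3T).$$

The definition of $\tilde\nu$ gives $C\tilde\nu(u,a)\ge\nu(u)\bar\pi(a|u)$. Hence $\hat\pi(u,a)\ge b(u)\bar\pi(a|u)/(2C)$. For a leaf $v=(u,a)$, the parent $u$ is not heavy, so

$$p_i(v)\le Mb(u)\,e^{2B}\bar\pi(a|u)\le2\kappa M\hat\pi(v).$$

The filter finds the unique leaf $v$ on the rollout and returns it with probability $p_i(v)/(2\kappa M\hat\pi(v))$. ∎

### C.2 Proof of Lemma 4.2

Use the notation of Appendix A, and omit teachers of weight zero. All ratios in (2) are well defined, because $q_t(\theta^*)>0$ and $p\ge w_ip_i$.

Put $\psi=(p-\bar\pi)/(p+\bar\pi)$. Since $\sum_y(p+\bar\pi)\psi=0$ and $\sum_y(p-\bar\pi)\psi=\Delta$, we have $\sum_yp\psi=\Delta/2$.

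At a complete leaf $y$, the log-weight of $\theta^*$ increases by $\log\frac{p+\bar\pi}{2\bar\pi}\ge\psi(y)$, using $\log s\ge1-1/s$. At a cut leaf $u$, it increases by at least $\log(1+\lambda Q(u))-\lambda$, where $Q=\nu_{\theta^*}/\nu$.

Let $\Gamma_i$ be the set of cut leaves of teacher $i$. For $u\in\Gamma_i$, set

$$a_{i,u}=w_ip_i(u),\qquad J_{i,u}=\sum_{y\succeq u}w_ip_i(y)\psi(y).$$

The expected increase $G$ then satisfies

$$G\ge\frac\Delta2-\sum_i\sum_{u\in\Gamma_i}\big[J_{i,u}-a_{i,u}\log(1+\lambda Q(u))\big]-\lambda\sum_i\sum_{u\in\Gamma_i}a_{i,u}.\tag{7}$$

The prefixes in each $\Gamma_i$ are heavy and define disjoint subtrees. Therefore

$$\sum_i\sum_{u\in\Gamma_i}\big[\bar\pi(u)+\gamma\nu(u)\big]\le\frac IM.\tag{8}$$

**Evidence lost beyond a cut.** Let $\Delta'=\Delta+1/T$. We claim that

$$J_{i,u}\le a_{i,u}\log(1+\lambda Q(u))+\frac{\Delta'\nu(u)}{2\lambda}.$$

If $\lambda Q(u)\ge2$, this follows from $\psi\le1\le\log3$. Otherwise $\log(1+\lambda Q(u))\ge\lambda Q(u)/2$. We have $w_ip_i\psi^2\le\delta$ pointwise, and $\delta(u)\le\Delta'Q(u)\nu(u)$. The Cauchy–Schwarz and AM–GM inequalities give

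$$J_{i,u}\le\sqrt{a_{i,u}\Delta'Q(u)\nu(u)}\le\frac{\lambda a_{i,u}Q(u)}2+\frac{\Delta'\nu(u)}{2\lambda},$$

which proves the claim. By (8), the first double sum in (7) is at most $\Delta'I/(2\lambda\gamma M)=\Delta'/8$.

**Probability of a cut.** Let $S$ be the set of responses that extend a cut leaf of some teacher. By (8), $\bar\pi(S)\le I/M$. By (3), $p\le3\bar\pi+3\delta$. Hence

$$\sum_i\sum_{u\in\Gamma_i}a_{i,u}\le p(S)\le\frac{3I}M+3\Delta.$$

Substituting both bounds into (7) and using $3\lambda\le1/8$ gives

$$G\ge\frac\Delta2-\frac{\Delta'}8-\frac\Delta8-\frac{3\lambda I}M=\frac\Delta4-\frac1{8T}-\frac{12I^2}{\gamma M^2}.\qquad∎$$

### C.3 Proof of Lemma A.1

The two lower bounds on $\pi$ give $\log(p/\pi)\le4\gamma'+\min\{\log(p/\bar\pi),\Lambda\}$. Hence

$$\operatorname{KL}(p\|\pi)\le4\gamma'+\sum_y\big[p\min\{\log(p/\bar\pi),\Lambda\}-p+\bar\pi\big].$$

If $p\le3\bar\pi$, the summand is at most $(p-\bar\pi)^2/\bar\pi\le4\delta$. Otherwise it is at most $\Lambda p\le3\Lambda\delta$ by (3). Since $\Lambda\ge1$, the lemma follows. ∎

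### C.4 Proof of Lemma B.1

The bound $f\le L$ follows from $P_s\le2^\ell P_\circ$. If $y$ starts with $0$, then $P_s$ does not depend on $s$ and $f=0$.

Let $y=(1,r,y')$ and $g=\gamma/n$. Only the signal role of block $r$ produces an observation that depends on $s$. Call it $o(s)$. Then

$$P_s(o|y)=R(o)+g\sigma\,\mathbf 1\{o=o(s)\}$$

for a measure $R$ that does not depend on $s$.

For uniform $s$, the observation $o(s)$ equals $(\mathrm{exit},k)$ with probability $2^{-k}$ for $k\le\ell$, and $(\mathrm{end},\ell)$ with probability $2^{-\ell}$. The decoy of block $r$ has length $k$ with probability $\alpha_k$. It is then selected with probability $g2^{-k}$, and its string first differs from $y'$ at position $k$ with probability $2^{-k}$. A full match has the same probability. Thus

$$R(\mathrm{exit},k)\ge g\alpha_k4^{-k},\qquad R(\mathrm{end},\ell)\ge g\alpha_\ell4^{-\ell}.$$

For finite measures, write $D(P\|R)=\sum_o[P\log(P/R)-P+R]\ge0$. Direct expansion gives $\mathbb E_sD(P_s\|R)=\mathbb E_sf(s,y)+D(P_\circ\|R)$. The inequality $(1+a)\log(1+a)-a\le a\log(1+a)$ gives

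$$D(P_s\|R)\le g\sigma\log\Big(1+\frac{g\sigma}{R(o(s))}\Big).$$

Combining these facts and substituting $m=k-j$,

$$\mathbb E_sf(s,y)\le2g\sigma\sum_{k=1}^\ell2^{-k}\log\Big(1+\frac{4^{k-j}}{\alpha_k}\Big)\le2g\sigma^{3/2}\sum_{m\in\mathbb Z}2^{-m}\log\big(1+6\cdot4^m2^{|m|/2}\big).$$

The terms with $m\le0$ sum to at most $6\sum_{m\le0}2^{m/2}<20.5$. Those with $m\ge1$ sum to at most $\sum_{m\ge1}2^{-m}(\log7+\frac52m\log2)<5.5$. Hence $\mathbb E_sf\le52g\sigma^{3/2}$, and $g\le4\gamma/I$ completes the proof. ∎

### C.5 Proof of Lemma B.2

Let $\mathbb P_\circ$ be the law of the interaction when every observation is drawn from $P_\circ(\cdot|y_t)$. Given $\theta^*=\theta$, the joint law of the first $t-1$ rounds and $(x_t,y_t)$ has density $Z_{t-1}(\theta)$ with respect to $\mathbb P_\circ$. Put

$$a_\theta=Z_{t-1}(\theta)\mathbf 1_{\mathcal E_t(\theta)}/N\le N^{-1/2},\qquad Y_y=\sum_\theta a_\theta\big[f(c_{t,\theta},y)-2\bar f(y)\big].$$

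Then

$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\big(f(c_{t,\theta^*},y_t)-2\bar f(y_t)\big)\big]=\mathbb E_\circ Y_{y_t}\le\mathbb E_\circ\max_yY_y.$$

Given the first $t-1$ rounds, the $a_\theta$ are fixed and the strings $c_{t,\theta}$ are independent and uniform. Since $e^s\le1+2s$ on $[0,1]$, we have $\mathbb E_\circ\exp(\sqrt N\,Y_y/F)\le1$ for each fixed $y$. There are at most $2^{H_0}\le e^L$ distinct variables $Y_y$. Jensen's inequality gives $\mathbb E_\circ\max_yY_y\le FL/\sqrt N$. ∎

## D Missing Proofs in Section 5

*Proof of Proposition 5.1.* Use the notation of Appendix A. At a cut leaf $v$ of a teacher with positive weight, $p(v)\ge wp_i(v)>e^2\bar\pi(v)$. So the leaf $v$ of any response $y$ with $p_i(y)>0$ satisfies

$$\log\frac{p(v)}{\bar\pi(v)}\ge\min\Big\{\log\frac{p(y)}{\bar\pi(y)},2\Big\}.$$

Given that a leaf is returned, the expected increase of $\log q_t(\theta^*)$ is therefore at least

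$$\sum_y\big[p\min\{\log(p/\bar\pi),2\}-p+\bar\pi\big]\ge\sum_y\big(\sqrt p-\sqrt{\bar\pi}\big)^2\ge\frac\Delta2.$$

The first inequality uses $\min\{\log s,2\}\ge2(1-s^{-1/2})$. Lemma 4.1 and telescoping give $\sum_tD_t\le4\kappa Md$. Now apply (4). ∎

*Proof of Corollary 5.3.* Here $\kappa=1$ and $\Lambda\asymp L$, so Theorem 4.3 gives the upper bounds. Theorem 5.2 with $\gamma=1/4$ gives the two lower bounds on the final error.

For the regret, put $\zeta=L^{3/4}\sqrt\varepsilon$. The claimed rate is $T(\zeta+\zeta^{4/3})$. If $\zeta\ge1$, sum the risk bound of Theorem 5.2 at $\gamma=1/4$ to get $\Omega(T\zeta^{4/3})$. If $\zeta<1$, take $\gamma=\zeta/4$. Either the regret exceeds $\gamma T$, or every round has expected risk $\Omega(\zeta^{4/3}\gamma^{-1/3})=\Omega(\zeta)$. ∎

*Proof of Proposition 5.4.* Let $k$ be the least odd integer with $k\ge40\log T$, and put $H'=\min\{\lfloor H/k\rfloor,\lfloor d\rfloor\}\asymp L'$. Take the hard instances of Corollary 5.3 with horizon $H'$. Pass every teacher and candidate through the following channel.

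Each input token is replaced by $k$ independent tokens, each equal to it with probability $3/4$. If the majority of such a group differs from its input token, the channel *fails*, and all later tokens are uniform. Tokens after position $kH'$ are also uniform.

The channel is linear, so it preserves Assumption 3.1. Every conditional probability of its output is an average of $1/4$, $1/2$ and $3/4$. Thus Assumption 3.2 holds with $B=\log2$. The failure probability $\eta$ does not depend on the input, and Hoeffding's inequality gives $\eta\le H'e^{-k/8}\le T^{-4}$.

Decode a rollout into $y\in\{0,1\}^{H'}$ by groupwise majority. Splitting according to the first failure shows that a transformed teacher's probability of any prefix of the rollout is a known linear combination of the numbers $p_i((y_{<h},a)|x)$. The original feedback on $y$ determines these numbers. Any algorithm for the transformed instance therefore yields one for the original instance, which plays the decoded policies.

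Let $p$ be the original target and $\pi$ a decoded student policy. The decoded transformed target is $\tilde p=(1-\eta)p+\eta p'$ for some distribution $p'$. By data processing, the transformed losses are at least the corresponding divergences between $\tilde p$ and $\pi$. Moreover,

$$\operatorname{KL}(\tilde p\|\pi)\ge(1-\eta)\operatorname{KL}(p\|\pi)-h(\eta),$$

where $h(\eta)\le2\sqrt\eta$ is the binary entropy. The squared Hellinger distance between $\tilde p$ and $\pi$ is at least half of that between $p$ and $\pi$, minus $2\eta$.

These corrections are $O(T^{-2})$ per round, while the lower bounds are $\Omega(1/T)$ per round. Since $T\ge d\ge C_1\log T$, they are negligible for large $C_1$. ∎
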